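\documentclass[12pt,english]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lmu}{\underline{\mu}}
\newcommand{\umu}{\bar{\mu}}
\newcommand{\lsig}{\underline{\sigma}}
\newcommand{\usig}{\bar{\sigma}}
\newcommand{\acap}{\alpha^{\mathrm{cap}}}
\newcommand{\Pcap}{\Phi^{\mathrm{cap}}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{How far $(s,S)$ policies are from optimal with inventory-dependent diffusion demand and a lead time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Wei and Yao showed that an $(s,S)$ policy minimizes the average cost under inventory-dependent diffusion demand when delivery is immediate. We show that with a lead time $L$ this fails even up to a constant factor. We assume a nondecreasing demand drift, drift and volatility bounded above and away from zero, a subadditive ordering cost, and a holding and shortage cost of order $\abs{z}^p$, $p\ge1$. For every such system we determine, up to constants depending only on these bounds and $p$, the optimal cost and the cost of the best capped $(s,S)$ policy. The capped class allows a minimum time between orders, and it contains the ordinary $(s,S)$ policies and the constant-order policies. If the drift is allowed to vary at all, the worst-case ratio of the two costs has exact order $L^{p/(2p+4)}$ as $L\to\infty$, which is $L^{1/6}$ for piecewise linear costs. The lower bound already holds with constant volatility and a fixed-plus-linear ordering cost. Adding policies that overshoot their inventory target periodically restores a constant factor.
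\end{abstract}

\section{Introduction}
\label{sec:intro}

The starting point of this paper is the theorem of Wei and Yao \cite{WY} that an $(s,S)$ policy is average-cost optimal when demand is a diffusion whose coefficients depend on the inventory level and the ordering cost is a general subadditive function. Their theorem extends the Brownian result of He, Yao and Zhang \cite{HYZ} and complements the work of Helmes, Stockbridge and Zhu \cite{HSZ17,HSZ18}. All of these papers assume immediate delivery. For constant coefficients this is harmless, since a lead time is removed by passing from the inventory level to the inventory position; see \cite{KS,BS}. When demand depends on the inventory level, that reduction is unavailable and the state includes all outstanding orders (cf.\ \cite{BP}).

One may still expect $(s,S)$ policies to be nearly optimal. The closest evidence comes from lost-sales systems, in which sales also depend on the stock. There, constant-order policies are asymptotically optimal for long lead times \cite{GKLSS}. For Poisson demand, Xin \cite{Xin} obtained an asymptotic constant-factor guarantee for capped base-stock policies. Hu \cite{Hu} recently proved that, with a fixed ordering cost, the better of a reorder-point policy and never ordering is within a constant factor of optimal for every lead time. In the other direction, Stolyar and Wang \cite{SW} showed that base-stock policies can lose an unbounded factor, but their mechanism requires random lead times and order crossing. We know of no earlier worst-case bound for the model of \cite{WY} with a lead time.

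We show that no constant factor is possible in this model, and we find the rate at which the factor grows. We keep the bounded coefficients and the nondecreasing drift of \cite{WY}, and take a holding and shortage cost of order $\abs z^p$. Theorem~\ref{thm:orders} gives explicit formulas, accurate up to constants, for the optimal cost and for the cost of the best capped $(s,S)$ policy. Theorem~\ref{thm:ratio} deduces that their worst-case ratio has order $L^{p/(2p+4)}$, provided the drift is allowed to vary. The lower bound applies in particular to ordinary $(s,S)$ policies, in systems that satisfy all the assumptions of \cite{WY}. The matching upper bound uses the capped class.

The reason for the gap is as follows. Orders react to demand only after a delay, whereas inventory-dependent demand reacts to the stock at once. Suppose that sales speed up above a display level $R$. A manager who lifts the stock to $R$ and holds it there briefly will know her inventory level accurately, although she placed the orders a full lead time earlier: a surplus sells quickly and a deficit is refilled. She can then let the stock run down to zero and keep it there until new errors accumulate. With linear costs, repeating this every $T$ time units costs about $R^2/T+\sqrt T$, which can be made of order $R^{2/3}$. A capped $(s,S)$ policy cannot sustain such pulses, and its cost is at least of order $\min(R,\sqrt L)$. The choice $R=\sqrt L$ gives the ratio $L^{1/6}$. The general idea of using a system's own dynamics to remove uncertainty without feedback is familiar from sensorless manipulation in robotics \cite{EM}.

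Section~\ref{sec:model} describes the model and states the theorems. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} constructs policies that match them. Section~\ref{sec:proofs} assembles the proofs of the theorems, and Section~\ref{sec:conclusion} records what remains open. The lemmas are proved in the appendices.

\section{Problem Formulation and Main Results}
\label{sec:model}

\subsection{Diffusion Inventory Model with a Lead Time}

Let $B$ be a standard Brownian motion with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. An \emph{admissible policy} is an adapted, nondecreasing, right-continuous step process $Q$ with finitely many jumps in bounded intervals and with $Q(t)=0$ for $t<0$. The jump $\xi(t)=Q(t)-Q(t-)$ is the amount ordered at time $t$. It arrives at time $t+L$, where $L>0$. We write $\Phi$ for the set of admissible policies. The inventory level $Z$ and the cumulative demand $D$ satisfy
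\begin{equation}
\label{eq:Z}
Z(t)=x-D(t)+Q(t-L),\qquad D(t)=\int_0^t\mu(Z(u))\dd u+M(t),
\end{equation}
where $M(t)=\int_0^t\sigma(Z(u))\dd B(u)$ and $x\in\mathbb R$. The inventory position is
\[
P(t)=x-D(t)+Q(t),
\]
and the long-run average cost is
\[
\mathcal C(x,Q)=\limsup_{t\to\infty}\frac1t\,\E\Big[\int_0^t h(Z(u))\dd u+\sum_{0\le u\le t}c(\xi(u))\Big].
\]

\begin{assumption}
\label{as:coef}
\begin{enumerate}[$(a)$]
\item The drift $\mu$ is nondecreasing and continuously differentiable, with values in $[\lmu,\umu]\subset(0,\infty)$.
\item The volatility $\sigma$ is locally Lipschitz, with values in $[\lsig,\usig]\subset(0,\infty)$.
\end{enumerate}
\end{assumption}

\begin{assumption}
\label{as:c}
The ordering cost $c:\mathbb R_+\to\mathbb R_+$ is lower semicontinuous and subadditive, $c(0)=0$, and $c(0+)>0$.
\end{assumption}

\begin{assumption}
\label{as:h}
The holding and shortage cost $h$ is measurable, and $\underline h\abs z^p\le h(z)\le\bar h\abs z^p$ for all $z$, where $p\ge1$ and $0<\underline h\le\bar h<\infty$.
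\end{assumption}

\begin{remark}
In \cite{WY}, $\sigma$ is only continuous, and $h$ is convex and polynomially bounded. The local Lipschitz condition gives \eqref{eq:Z} a unique strong solution; no Lipschitz constant enters our estimates. Assumption~\ref{as:h} covers piecewise linear and quadratic costs.
\end{remark}

A constant is \emph{structural} if it depends only on $(\lmu,\umu,\lsig,\usig,\underline h,\bar h,p)$. In particular, it does not depend on $x$, $L$, $c$, or the shape of $\mu$ and $\sigma$. The letter $C$ denotes a positive structural constant that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

A \emph{capped $(s,S)$ policy} has a reorder point $s\in\mathbb R$, a lot size $\Delta=S-s>0$, and a minimum spacing $\theta\ge0$. At time $\tau_0=0$ it orders $\xi(0)=(S-x)1_{\{x\le s\}}$. It then orders $\Delta$ at each of the times
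\begin{equation}
\label{eq:tau}
\tau_n=\inf\{t\ge\tau_{n-1}+\theta:\ x+\xi(0)+(n-1)\Delta-D(t)\le s\},\qquad n\ge1 .
\end{equation}
For $\theta=0$ this is the ordinary $(s,S)$ policy applied to the inventory position. We also allow $s=\infty$, by which we mean the \emph{constant-order policy} with lot size $\Delta>0$, $\xi(0)=0$, $\theta>0$ and $\tau_n=n\theta$. These policies form the class $\Pcap$. It is the lot-size version of the minimum-delay and capped base-stock policies of \cite{Hill,Xin}. Put
\[
\alpha^\star=\inf_{Q\in\Phi}\mathcal C(x,Q)\qquad\text{and}\qquad\acap=\inf_{Q\in\Pcap}\mathcal C(x,Q).
\]

\subsection{Main Results}

The ordering cost enters our results only through the economic-order-quantity value
\[
\gamma=1+\inf_{\Delta>0}\Big\{\frac{c(\Delta)}{\Delta}+\Delta^p\Big\}.
\]
The drift enters through its increments $m(y,w)=\mu(y+w)-\mu(y-w)$. Let
\[
\mathcal R=\{(y,w)\in\mathbb R\times[1,\infty):\ w\,m(y,w)\ge1\}.
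\]
Informally, $(y,w)\in\mathcal R$ means that the drift can confine the inventory to within about $w$ of the level $y$. With $\inf\emptyset=\infty$, define
\begin{equation}
\label{eq:WPsi}
W=\inf\{w:(0,w)\in\mathcal R\},\qquad \Psi=\inf_{(y,w)\in\mathcal R}\psi(y,w),
\end{equation}
where
\[
\psi(y,w)=w^p+\frac{\abs y^{p+1}}{w^2}+\frac{\abs y^p}{w\,m(y,w)}.
\]
The three terms are the cost of tolerating an error $w$, the cost of traveling to $y$ and back once every $w^2$ time units, and the cost of staying at $y$ until the error is removed.

\begin{theorem}
\label{thm:orders}
Under Assumptions \ref{as:coef}--\ref{as:h}, for every $x\in\mathbb R$ and $L>0$,
\[
\alpha^\star\asymp\gamma+\min\{L^{p/2},\Psi\}\qquad\text{and}\qquad\acap\asymp\gamma+\min\{L^{p/2},W^p\}.
\]
A cost of at most $C\alpha^\star$ is achieved by a capped $(s,S)$ policy or by one of the deterministic pulsed policies of Proposition~\ref{prop:open}$(b)$.
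\end{theorem}

\begin{theorem}
\label{thm:ratio}
Let Assumptions \ref{as:coef}--\ref{as:h} hold, and let $x\in\mathbb R$.
\begin{enumerate}[$(a)$]
\item For every $L>0$, we have $\acap/\alpha^\star\lesssim(1+L)^{p/(2p+4)}$.
\item Let $\lmu<\umu$ and $1\le R\le\sqrt L$. Suppose that $\mu=\lmu$ on $(-\infty,R]$, that $\mu=\umu$ on $[R+1,\infty)$, and that $c(\xi)=K+k\xi$ for $\xi>0$, with $0<K\le1$ and $0\le k\le1$. Then
\[
\acap/\alpha^\star\gtrsim R^{p/(p+2)}.
\]
In particular, $R=\sqrt L$ attains the order of the bound in $(a)$.
\item If $\mu$ is convex on $(-\infty,0]$ and concave on $[0,\infty)$, then $\acap/\alpha^\star\lesssim1$ for every $L>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
$(a)$ Take $\sigma$ constant, $h(z)=\abs z$ and $\umu=(1+\epsilon)\lmu$ in Theorem~\ref{thm:ratio}$(b)$, for any $\epsilon>0$. These data satisfy the assumptions of \cite{WY}. The time change $t\mapsto\lambda t$ replaces $(L,\mu,\sigma,c)$ by $(L/\lambda,\lambda\mu,\sqrt\lambda\,\sigma,c/\lambda)$ and preserves all average costs. Hence, for each fixed positive lead time, the ratio is unbounded over systems with $\sup\mu\le(1+\epsilon)\inf\mu$, if the scale of demand is unrestricted.

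$(b)$ For a fixed large $R$, the bound in Theorem~\ref{thm:ratio}$(b)$ holds for all $L\ge R^2$. Thus constant-order policies need not be asymptotically optimal as $L\to\infty$.

$(c)$ In a lost-sales system the sales rate changes at zero inventory, where holding stock is cheapest. Theorem~\ref{thm:ratio}$(c)$ is the analogous case of the present model.
\end{remark}

Throughout, $\norm\cdot_q$ is the $L^q$ norm. For a process $Y$ we write $Y(u,v]=Y(v)-Y(u)$ and $\osc_IY=\sup_IY-\inf_IY$. By the Burkholder--Davis--Gundy inequality, under every policy,
\begin{equation}
\label{eq:BDG}
\E\big[(\osc_{[u,u+T]}M)^q\mid\mathcal F_u\big]\lesssim T^{q/2}\qquad\text{for }1\le q\le2p+4 .
\end{equation}

\section{Lower Bounds}
\label{sec:lower}

We first bound the cost of every admissible policy in Proposition~\ref{prop:all}. We then prove a stronger bound on the subset $\Pcap$ in Proposition~\ref{prop:cap}. The next lemma accounts for the ordering cost.

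\begin{lemma}
\label{lem:eoq}
Under Assumptions \ref{as:coef}--\ref{as:h}, every $Q\in\Phi$ satisfies $\mathcal C(x,Q)\gtrsim\gamma$. If all orders after time $0$ have size $\Delta$, then also $\mathcal C(x,Q)\gtrsim\Delta^p$.
\end{lemma}

The second lemma says that, within one lead time, the inventory level spreads out unless it leaves the region where the drift is nearly flat.

\begin{lemma}
\label{lem:spread}
Under Assumption \ref{as:coef}, there is a structural $\kappa>0$ with the following property. Let $w,R>0$ satisfy
\begin{equation}
\label{eq:flat}
w\,m(y,w)\le1+\abs{y/w}^p\qquad\text{for all }\abs y\le R .
\end{equation}
Then, for every $Q\in\Phi$ and every interval $I=[u,u+T]$ with $u\ge0$ and $0<T\le\min\{L,w^2\}$,
\begin{equation}
\label{eq:spread}
\mathbb P\big(\abs{Z(t)}\ge R\text{ for some }t\in I\big)+T^{-1-p/2}\,\E\int_I\abs{Z(t)}^p\dd t\ge\kappa .
\end{equation}
\end{lemma}

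\begin{proposition}[All Admissible Policies]
\label{prop:all}
Under Assumptions \ref{as:coef}--\ref{as:h}, every $Q\in\Phi$ satisfies $\mathcal C(x,Q)\gtrsim\gamma+\min\{L^{p/2},\Psi\}$.
\end{proposition}

\begin{proof}
Define $w$ by $w^p=\min\{L^{p/2},\Psi/3\}$. Since $\gamma\ge1$, Lemma~\ref{lem:eoq} reduces the task to proving $\mathcal C(x,Q)\gtrsim w^p$ when $w$ exceeds a large structural constant. Put
\[
T=w^2,\qquad R=w^{(p+2)/(p+1)},\qquad\text{so that}\qquad R^{p+1}=T^{1+p/2}.
\]
If $\abs y\le R$ and $w\,m(y,w)\ge1$, then $(y,w)\in\mathcal R$, and
\[
3w^p\le\psi(y,w)\le2w^p+\frac{\abs y^p}{w\,m(y,w)} .
\]
Hence \eqref{eq:flat} holds.

Let $I=[nT,(n+1)T]$ and $J=[(n-1)T,(n+2)T]$ with $n\ge1$. Let $b=R/(4\umu)$. Since $R\le w^{3/2}$, we have $b\le T$ for large $w$. Suppose that $\osc_JM\le R/4$. Deliveries are nonnegative, so $Z$ falls by at most $R/2$ over any subinterval of $J$ of length at most $b$. Thus, if $Z(t)\ge R$ for some $t\in I$, then $Z\ge R/2$ on $[t,t+b]$. If $Z(t)\le-R$ for some $t\in I$, then $Z\le-R/2$ on $[t-b,t]$. In both cases $\int_J\abs Z^p\dd t\gtrsim R^{p+1}$. By \eqref{eq:BDG} and Markov's inequality, the probability in \eqref{eq:spread} is at most
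\[
\frac{CT}{R^2}+C\,T^{-1-p/2}\,\E\int_J\abs{Z(t)}^p\dd t .
\]
The first term equals $Cw^{-2/(p+1)}$, which is below $\kappa/2$ for large $w$. Lemma~\ref{lem:spread} now gives $\E\int_J\abs Z^p\dd t\gtrsim Tw^p$. Summing over $n$ completes the proof.
\end{proof}

A general policy can leave the flat region as often as it is willing to pay for. The next lemma shows that a capped $(s,S)$ policy with a small lot size makes excursions of size $\ell$ at a rate of at most $C\ell^{-2}$, the rate produced by noise alone. The reason is that a burst of orders must echo an earlier burst of demand, and each excursion uses up part of the burst that caused it. An upcrossing of $[a,b]$ means, as usual, a passage from $(-\infty,a]$ to $[b,\infty)$, and a downcrossing is the reverse passage.

\begin{lemma}
\label{lem:cross}
Let Assumption \ref{as:coef} hold, let $\ell>0$ satisfy $m(0,\ell)\le1/\ell$, and let $Q\in\Pcap$ have lot size $\Delta\le\ell/20$. Let $U(t)$ be the total number of upcrossings of $[\ell/4,\ell]$ and of $[-\ell,-\ell/4]$ by $Z$ during $[L,t]$. Then $\limsup_{t\to\infty}\E[U(t)]/t\lesssim\ell^{-2}$.
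\end{lemma}

\begin{proposition}[Capped $(s,S)$ Policies]
\label{prop:cap}
Under Assumptions \ref{as:coef}--\ref{as:h}, every $Q\in\Pcap$ satisfies $\mathcal C(x,Q)\gtrsim\gamma+\min\{L^{p/2},W^p\}$.
\end{proposition}

\begin{proof}
Let $\ell=\min\{\sqrt L,W/2\}$. By Lemma~\ref{lem:eoq}, it suffices to prove $\mathcal C(x,Q)\gtrsim\ell^p$ when $\ell\ge1$ and $\Delta\le\ell/20$. The definition of $W$ and the continuity of $\mu$ give $m(0,2\ell)\le1/(2\ell)$. Thus Lemma~\ref{lem:cross} applies, and \eqref{eq:flat} holds with $w=R=\ell$.

Let $T=\epsilon\ell^2$ with $\epsilon\in(0,1]$, and let $I_n=[L+nT,L+(n+1)T]$. If $\abs Z\ge\ell$ at some time in $I_n$, then either $\abs Z>\ell/4$ throughout $I_n$, or $I_n$ contains an upcrossing or a downcrossing of one of the two intervals in Lemma~\ref{lem:cross}. The first event has probability at most
\[
(4/\ell)^p\,T^{-1}\,\E\int_{I_n}\abs{Z(t)}^p\dd t .
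\]
The second occurs for at most $2U(L+NT)+2$ of the indices $n=0,\dots,N-1$. Averaging \eqref{eq:spread} over these indices and letting $N\to\infty$, we obtain
\[
\kappa\le C\epsilon+C\big(\ell^{-p}+T^{-p/2}\big)\,\mathcal C(x,Q).
\]
A sufficiently small structural $\epsilon$ gives the claim.
\end{proof}

\section{Policies That Match the Lower Bounds}
\label{sec:upper}

Throughout this section, fix $\Delta>0$ with
\begin{equation}
\label{eq:Delta}
c(\Delta)/\Delta+\Delta^p\le\gamma .
\end{equation}
By subadditivity, an order that is a multiple of $\Delta$ costs at most $\gamma$ per unit. We first treat deterministic policies in Proposition~\ref{prop:open}, and then ordinary $(s,S)$ policies in Proposition~\ref{prop:sS}. Both rely on a maximal inequality of a standard type.

\begin{lemma}
\label{lem:max}
\begin{enumerate}[$(a)$]
\item Let $b>0$, and let $H_1,H_2,\dots$ be random variables with $\norm{H_k}_{2p+4}\lesssim b\sqrt k$. Then $\norm{\sup_k(H_k-(k-1)b)^+}_p\lesssim b$.
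\item Under Assumption \ref{as:coef}, for every policy, every $\delta>0$ and every $t\ge0$, the variable
\[
\Theta_\delta(t)=\sup_{0\le u\le t}\big(\abs{M(u,t]}-\delta(t-u)\big)
\]
satisfies $\norm{\Theta_\delta(t)}_p\lesssim1/\delta$.
\end{enumerate}
\end{lemma}

A \emph{target path} is a bounded, deterministic, right-continuous function $z:[L,\infty)\to\mathbb R$ such that $z(t)+\lmu t$ is nondecreasing. It defines a policy by
\begin{equation}
\label{eq:track}
Q(t-L)=\Delta\lfloor q(t)/\Delta\rfloor,\qquad q(t)=z(t)-z(L)+\int_L^t\mu(z(u))\dd u,\qquad t\ge L .
\end{equation}
The function $q$ is nondecreasing, so this policy is admissible. For $(y,w)\in\mathcal R$, choose $y_0\in[y-w,y+w]$ with
\[
\mu(y_0)=\tfrac12\big(\mu(y-w)+\mu(y+w)\big).
\]

\begin{lemma}
\label{lem:track}
Let Assumptions \ref{as:coef}--\ref{as:h} hold, let $(y,w)\in\mathcal R$, and write $m=m(y,w)$. Let $\lambda>0$ and $d\ge0$. Suppose that, in every interval $[u,t]\subset[L,\infty)$, the target path $z$ spends at least $\lambda(t-u)-d$ units of time at $y_0$. Then the policy \eqref{eq:track} satisfies
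\[
\mathcal C(x,Q)\lesssim\gamma+\Big(w+md+\frac1{m\lambda}\Big)^p+\limsup_{t\to\infty}\frac1t\int_L^t\abs{z(u)}^p\dd u .
\]
\end{lemma}

\begin{proposition}[Constant and Pulsed Orders]
\label{prop:open}
Let Assumptions \ref{as:coef}--\ref{as:h} hold.
\begin{enumerate}[$(a)$]
\item If $W<\infty$, some constant-order policy has cost $\lesssim\gamma+W^p$.
\item Let $(y,w)\in\mathcal R$. Let $z$ be the periodic target path that stays at $0$ for time $w^2$, moves to $y_0$, stays there for time $w/m(y,w)$, and returns to $0$. The upward move is a jump, and the downward move has speed $\lmu$. The resulting \emph{pulsed policy} \eqref{eq:track} has cost $\lesssim\gamma+\psi(y,w)$.
\end{enumerate}
\end{proposition}

\begin{proof}
$(a)$ By continuity, $(0,W)\in\mathcal R$. Apply Lemma~\ref{lem:track} to this pair with $z\equiv y_0$, $\lambda=1$ and $d=0$, and note that $\abs{y_0}\le W$ and $1/m\le W$. The policy \eqref{eq:track} is the constant-order policy with $\theta=\Delta/\mu(y_0)$.

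$(b)$ Let $m=m(y,w)$ and $d=w/m\le w^2$. The period is $T=w^2+d+\abs{y_0}/\lmu$, and Lemma~\ref{lem:track} applies with $\lambda=d/T$. We have
\[
w+md+\frac1{m\lambda}=2w+\frac Tw\lesssim w+\frac{\abs y}w .
\]
Here $(\abs y/w)^p$ is at most $w^p$ if $\abs y\le w^2$, and at most $\abs y^{p+1}/w^2$ otherwise. It remains to bound the time average of $\abs z^p$. If $\abs y\le w$, this average is at most $(2w)^p$. If $\abs y>w$, then $\abs{y_0}\le2\abs y$, and the average is at most
\[
\abs{y_0}^p\,\frac{d+\abs{y_0}/\lmu}{w^2}\lesssim\frac{\abs y^p}{wm}+\frac{\abs y^{p+1}}{w^2}.\qedhere
\]
\end{proof}

Under an $(s,S)$ policy, every disturbance of demand returns as a delivery one lead time later. We must show that these echoes do not accumulate when the drift is nearly flat on a wide interval, whatever it does outside.

\begin{proposition}[Ordinary $(s,S)$ Policies]
\label{prop:sS}
Let Assumptions \ref{as:coef}--\ref{as:h} hold, and let $\ell=1+\Delta+\sqrt L$. There is a structural $\Lambda\ge1$ such that, if $W>\Lambda\ell$, the policy with $s=\mu(0)L$, $S=s+\Delta$ and $\theta=0$ has cost $\lesssim\gamma+L^{p/2}$.
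\end{proposition}

\begin{proof}
Let $I_n=[nL,(n+1)L]$ and $O_n=\osc_{I_n}M$. By \eqref{eq:BDG}, there is a structural $C_0$ with $\E[O_n\mid\mathcal F_{nL}]\le C_0\ell$. Take $\Lambda=4+6C_0$ and write $r=\mu(0)$. Since $W>\Lambda\ell$, we have $\abs{\mu-r}\le1/\ell$ on $[-\Lambda\ell,\Lambda\ell]$.

We first bound the inventory position. It always exceeds $s$, and it equals $S$ after each order. Over an interval $(u,t]$ without orders, it increases by at most $\abs{M(u,t]}-\lmu(t-u)$. Therefore, with $g_n=(P(nL)-S)^+$,
\begin{equation}
\label{eq:Pbound}
0\le P(t)-s\le\Delta+g_n+O_n\qquad\text{for }t\in I_n .
\end{equation}
For the same reason, $g_n\le\Theta_{\lmu/2}(nL)$ once $\lmu nL/2\ge x-S$. Hence $\norm{g_n}_p\lesssim1$ for all large $n$, by Lemma~\ref{lem:max}$(b)$. It follows that $\E[Q(t)]=\E[P(t)-x+D(t)]\le\umu t+O(1)$, so the average ordering cost is at most $\umu\gamma$.

We next control the echoes. Define
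\[
A(t)=\int_0^t\big(\mu(Z(u))-r\big)1_{\{\abs{Z(u)}>\Lambda\ell\}}\dd u,\qquad\omega_n=\osc_{I_n}A\le\umu L .
\]
Let $n\ge1$ and $t\in I_n$. Since $Z(t)=P(t-L)-D(t-L,t]$ and $\Delta+L/\ell\le\ell$, \eqref{eq:Pbound} gives
\begin{equation}
\label{eq:ZA}
\abs{Z(t)+A(t)-A(t-L)}\le F_n:=\ell+g_{n-1}+2O_{n-1}+O_n .
\end{equation}
Because $\mu$ is nondecreasing, $A$ increases only when $Z>\Lambda\ell$, and it decreases only when $Z<-\Lambda\ell$. By \eqref{eq:ZA}, on $I_n$ it can increase only while it is below $\max_{I_{n-1}}A+F_n-\Lambda\ell$, and it can decrease only while it is above $\min_{I_{n-1}}A-F_n+\Lambda\ell$. Put
\[
a_+=\max_{I_{n-1}}A-A(nL),\qquad a_-=A(nL)-\min_{I_{n-1}}A .
\]
These numbers are nonnegative and have sum $\omega_{n-1}$. We obtain the Lindley-type recursion
\begin{equation}
\label{eq:lindley}
\omega_n\le(a_++F_n-\Lambda\ell)^++(a_-+F_n-\Lambda\ell)^+\le(\omega_{n-1}+2F_n-\Lambda\ell)^+ .
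\end{equation}

The variables $\tilde O_j=O_j-\E[O_j\mid\mathcal F_{jL}]$ are martingale differences with $\norm{\tilde O_j}_{2p+4}\lesssim\ell$. Our choice of $\Lambda$ gives
\[
2F_j-\Lambda\ell\le2g_{j-1}+4\tilde O_{j-1}+2\tilde O_j-2\ell .
\]
Let $k_0=\lceil\umu\ell\rceil$ and $n>k_0$. Iterate \eqref{eq:lindley} $k_0$ times and use $\omega_{n-k_0}\le\umu L\le k_0\ell$. This yields
\[
\omega_n\le\max_{1\le k\le k_0}(H_k-k\ell)^++2\sum_{j=n-k_0}^{n-1}g_j,\qquad H_k=\sum_{j=n-k+1}^n(4\tilde O_{j-1}+2\tilde O_j).
\]
Burkholder's inequality gives $\norm{H_k}_{2p+4}\lesssim\ell\sqrt k$. By Lemma~\ref{lem:max}$(a)$, $\norm{\omega_n}_p\lesssim\ell+k_0\lesssim\ell$ for all large $n$. Finally, \eqref{eq:ZA} gives $\abs{Z(t)}\le F_n+\omega_{n-1}+\omega_n$ on $I_n$. The average holding and shortage cost is therefore $\lesssim\ell^p\lesssim\gamma+L^{p/2}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:orders} and \ref{thm:ratio}}
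\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:orders}]
The lower bounds are Propositions \ref{prop:all} and \ref{prop:cap}. For the upper bounds, take $\ell$ and $\Lambda$ from Proposition~\ref{prop:sS}. If $W\le\Lambda\ell$, then $W^p\lesssim\gamma+L^{p/2}$, and we use Proposition~\ref{prop:open}$(a)$. If $W>\Lambda\ell$, then $W^p\ge L^{p/2}$, and we use Proposition~\ref{prop:sS}. In both cases we obtain a policy in $\Pcap$ with cost $\lesssim\gamma+\min\{L^{p/2},W^p\}$. If $\Psi<\infty$, Proposition~\ref{prop:open}$(b)$ also gives a pulsed policy with cost $\lesssim\gamma+\Psi$. The cheaper of these policies has cost $\lesssim\gamma+\min\{L^{p/2},\Psi\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
$(a)$ Let $p'=p(p+1)/(p+2)$. If $(y,w)\in\mathcal R$, then $(0,\abs y+w)\in\mathcal R$ by the monotonicity of $\mu$. Hence $\max\{\abs y,w\}\ge W/2$. Moreover, $\psi(y,w)\ge w^p\ge w^{p'}$, and
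\[
\psi(y,w)\ge(w^p)^{2/(p+2)}\Big(\frac{\abs y^{p+1}}{w^2}\Big)^{p/(p+2)}=\abs y^{p'} .
\]
Thus $\Psi\ge(W/2)^{p'}$. With $\ell=\max\{1,\min\{\sqrt L,W\}\}$, Theorem~\ref{thm:orders} gives
\[
\frac{\acap}{\alpha^\star}\lesssim\frac{\gamma+\ell^p}{\gamma+\ell^{p'}}\le\ell^{p/(p+2)}\le(1+L)^{p/(2p+4)} .
\]

$(b)$ Here $\gamma\le4$ and $W\ge R$, so $\acap\gtrsim R^p$. Let $\delta=\umu-\lmu$ and $w=R^{(p+1)/(p+2)}\in[1,R]$, so that $m(R,w)=\delta$. If $w\delta<1$, then $R$ is bounded by a structural constant, and the claim follows from $\acap\ge\alpha^\star$. Otherwise $(R,w)\in\mathcal R$, and
\[
\Psi\le w^p+\frac{R^{p+1}}{w^2}+\frac{R^p}{w\delta}\le\Big(2+\frac1\delta\Big)w^p .
\]
Hence $\acap/\alpha^\star\gtrsim(R/w)^p=R^{p/(p+2)}$.

$(c)$ We have $m(y,w)\le m(0,2w)$ for all $y$. This follows from monotonicity if $\abs y\le w$, from concavity if $y>w$, and from convexity if $y<-w$. Thus $(y,w)\in\mathcal R$ implies $W\le2w$. Therefore $\Psi\ge(W/2)^p$, and Theorem~\ref{thm:orders} gives the claim.
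\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

Immediate delivery is essential to the optimality theorem of \cite{WY}. With a lead time and under Assumptions \ref{as:coef}--\ref{as:h} with $\lmu<\umu$, the worst-case loss of capped $(s,S)$ policies has order $L^{p/(2p+4)}$, and pulsed policies remove all but a constant factor of it. For ordinary $(s,S)$ policies alone we have proved the same lower bound, but an upper bound only in the regime of Proposition~\ref{prop:sS}. We do not know whether their worst-case exponent is larger. We have not tried to optimize the structural constants.

\appendix

\section{Proof of Lemma \ref{lem:eoq}}

We may assume that $\alpha=\mathcal C(x,Q)$ is finite. We first show that $\alpha\gtrsim1$. For $u\ge0$ and $v>0$, the increment $N=M(u,u+v]$ has mean zero, $\E[N^2]\ge\lsig^2v$, and $\E[N^4]\lesssim v^2$. H\"older's inequality gives $\E[N^-]=\frac12\E\abs N\gtrsim\sqrt v$. Since $Z(u,u+v]\ge-N-\umu v$, we have
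\[
\abs{Z(u)}+\abs{Z(u+v)}\ge N^--\umu v .
\]
For a small structural $v$, the right side has expectation $\gtrsim1$. Averaging over $u$ and using Jensen's inequality gives $\alpha\gtrsim1$.

Now let $R\ge1$. Choose $f\in C^2(\mathbb R)$ with $f(0)=0$, $\abs{f'}\le1$ and $\abs{f''}\lesssim1/R$, such that $f'=1$ on $[-R/8,R/8]$ and $f'=-1$ outside $[-R/4,R/4]$. For all $z\in\mathbb R$ and $\xi\ge0$,
\[
f(z+\xi)-f(z)\le\xi1_{\{\xi\le R\}},\qquad\tfrac12\sigma^2(z)f''(z)-\mu(z)f'(z)\le-\lmu+CR^{-p}h(z).
\]
The stochastic integral in It\^o's formula for $f(Z)$ is a martingale, so
\begin{equation}
\label{eq:volume}
\lmu t\le\abs x+\E\abs{Z(t)}+CR^{-p}\,\E\int_0^th(Z(u))\dd u+\E\sum_{u\le t}\xi(u)1_{\{\xi(u)\le R\}} .
\end{equation}
Since $\alpha<\infty$, there is a sequence of times tending to infinity along which $\E\abs{Z(t)}$ is bounded. We divide \eqref{eq:volume} by $t$ and pass to the limit along it.

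If $\gamma\ge4$, take $R=(\gamma/2)^{1/p}$. For $0<\xi\le R$ we have $c(\xi)/\xi\ge\gamma-1-\xi^p\ge\gamma/4$, so \eqref{eq:volume} yields $1\lesssim\alpha/\gamma$. If all orders after time $0$ have size $\Delta\ge2$, take $R=\Delta/2$. The last sum in \eqref{eq:volume} is then at most $R$, so $1\lesssim\alpha/\Delta^p$. The cases $\gamma<4$ and $\Delta<2$ follow from $\alpha\gtrsim1$.
\qed

\section{Proof of Lemma \ref{lem:spread}}

Since $T\le L$, the deliveries during $I$ are $\mathcal F_u$-measurable. On an extension of the probability space, let $\tilde Z$ solve the inventory equation on $I$ with $\tilde Z(u)=Z(u)$ and the same deliveries, but driven by an independent Brownian motion. By strong uniqueness, $Z$ and $\tilde Z$ have the same law on $I$. The deliveries cancel in $Y=Z-\tilde Z$. Thus $Y$ is a continuous semimartingale with $Y(u)=0$, drift $\mu(\tilde Z)-\mu(Z)$, and quadratic variation rate $\sigma^2(Z)+\sigma^2(\tilde Z)$.

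Fix a $C^2$ function $\varphi:\mathbb R\to[0,1]$ with $\varphi(y)=y^2$ for $\abs y\le1/2$ and $\varphi(y)=1$ for $\abs y\ge1$. Let $a=\eta\sqrt T$ with $\eta\in(0,1]$, so that $a\le\eta w$. The constants below do not depend on $\eta$. We have
\begin{align*}
\tfrac12\big(\sigma^2(Z)+\sigma^2(\tilde Z)\big)\varphi''(Y/a)&\ge2\lsig^2-C1_{\{\abs Y>a/2\}}\\
&\ge2\lsig^2-C\big(\abs{Z/a}^p+\abs{\tilde Z/a}^p\big).
\end{align*}
Also, $\varphi'(Y/a)$ vanishes unless $\abs Y\le a\le w$. When $\abs Z\le R$, \eqref{eq:flat} therefore gives
\[
a\,\abs{\varphi'(Y/a)}\,\abs{\mu(Z)-\mu(\tilde Z)}\le Ca\,m(Z,w)\le C\big(\eta+\abs{Z/a}^p\big).
\]

Let $\pi$ be the probability in \eqref{eq:spread}. Let $\zeta$ be the first time in $I$ at which $\max\{\abs Z,\abs{\tilde Z}\}\ge R$, with $\zeta=u+T$ if there is none. Then $\E[\zeta-u]\ge T(1-2\pi)$. It\^o's formula for $a^2\varphi(Y/a)$ on $[u,\zeta]$ gives
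\[
\eta^2T\ge2\lsig^2T(1-2\pi)-C\eta T-C\eta^{-p}\,T^{-p/2}\,\E\int_I\abs{Z(t)}^p\dd t .
\]
Choose a structural $\eta$ with $\eta^2+C\eta\le\lsig^2$, and divide by $T$.
\qed

\section{Proof of Lemma \ref{lem:cross}}

Put $a=\ell/20$ and $r=\mu(0)$, and define
\[
X(t)=Q(t)-rt,\qquad G(t)=D(t)-rt,\qquad A(t)=\int_0^t\big(\mu(Z(u))-r\big)1_{\{Z(u)>\ell\}}\dd u .
\]
The process $A$ is nondecreasing. For $L\le u\le v$,
\begin{equation}
\label{eq:balance}
X(u-L,v-L]=Z(u,v]+G(u,v].
\end{equation}
We bound the noise in part $(a)$. In part $(b)$ we show how much excess supply the upcrossings require, and in part $(c)$ how much the policy can provide.

\medskip
$(a)$ Let $\rho_0=0$ and $\rho_{j+1}=\inf\{v>\rho_j:\abs{M(\rho_j,v]}=a\}$. Let $\nu(t)$ be the number of $j\ge1$ with $\rho_j\le t$. Orthogonality of martingale increments gives $a^2\E[\nu(t)]\le\E[M(t)^2]\le\usig^2t$. Hence the nondecreasing process $\Gamma(t)=a\nu(t)+t/\ell$ satisfies
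\begin{equation}
\label{eq:Gamma}
\E[\Gamma(t)]\lesssim t/\ell .
\end{equation}
On each path, $\abs{M(u,v]}\le2a+a\,\nu(u,v]$ for all $u\le v$. Also $\abs{\mu-r}\le1/\ell$ on $[-\ell,\ell]$, and $\mu\le r$ below $-\ell$. Therefore
\begin{align}
G(u,v]&\le A(u,v]+\Gamma(u,v]+2a&&\text{for all }0\le u\le v,\label{eq:Gup}\\
G(u,v]&\ge A(u,v]-\Gamma(u,v]-2a&&\text{if }Z\ge-\ell\text{ on }(u,v].\label{eq:Glow}
\end{align}

\medskip
$(b)$ Fix $t>L$ and a sample path. After time $L$, all jumps of $Z$ are upward and have size $\Delta\le a$. To each upcrossing counted by $U(t)$ we attach an interval $(u,v]\subset(L,t]$. Its left end $u$ is the supremum of the times, before the upcrossing is completed, at which $Z$ is at or below the lower level. For an upcrossing of $[-\ell,-\ell/4]$, let $v$ be the completion time. For an upcrossing of $[\ell/4,\ell]$, let $v$ be the last time in $(u,t]$ at which $Z\ge\ell$ before $Z$ next returns to $\ell/4$.

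On intervals of the first kind $-\ell<Z<0$, and on those of the second kind $Z>\ell/4$. The intervals are disjoint, and each satisfies
\[
Z(u,v]\ge3\ell/4-\Delta\ge14a .
\]
They cover every time in $(L,t]$ at which $Z>\ell$, except those that precede the first visit of $Z$ to $(-\infty,\ell/4]$ in $[L,\infty)$. If such exceptional times exist, let $v_0$ be their supremum and add the interval $(L,v_0]$. It is disjoint from the others, $Z>\ell/4$ on it, and $Z(L,v_0]\ge14a-\abs{Z(L)}$.

We now have $k\ge U(t)$ disjoint intervals $(u_i,v_i]$ that carry all of the increase of $A$ on $(L,t]$. By \eqref{eq:balance} and \eqref{eq:Glow},
\begin{equation}
\label{eq:need}
\Sigma:=\sum_{i=1}^kX(u_i-L,v_i-L]\ge12ak+A(L,t]-\Gamma(t)-\abs{Z(L)} .
\end{equation}

\medskip
$(c)$ Write $X_n=X(\tau_n)$. If $(u_i-L,v_i-L]$ contains no order, its term in $\Sigma$ is nonpositive. If it contains exactly the orders at $\tau_n,\dots,\tau_{n'}$, then $n\ge1$ and its term is at most
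\begin{equation}
\label{eq:term}
(n'-n+1)\Delta-r(\tau_{n'}-\tau_n)\le a+X_{n'}-X_n .
\end{equation}

\emph{Case 1: $\Delta\le r\theta$.} Here $X_n$ is nonincreasing in $n$, so $\Sigma\le ak$. By \eqref{eq:need},
\[
11a\,U(t)\le\Gamma(t)+\abs{Z(L)} .
\]

\emph{Case 2: $\Delta>r\theta$ and $s<\infty$.} For $n\ge1$ let $\beta_n=s-P(\tau_n-)\ge0$, so that
\[
X_n=G(\tau_n)-\beta_n+S-x .
\]
By \eqref{eq:tau} and the continuity of $D$, $\beta_n>0$ implies $\tau_n=\tau_{n-1}+\theta$, and hence $X_n>X_{n-1}$. Since $P(0)>s$, we also have $\beta_1\le\abs{D(\theta)}$.

List the nonempty index ranges that occur in \eqref{eq:term} as $n_1\le n_1'<n_2\le n_2'<\cdots$, and put $n_0'=1$. Let $j_i$ be the largest $j\in(n'_{i-1},n_i]$ with $\beta_j=0$, or $j_i=n'_{i-1}$ if there is none. Then $X_{j_i}\le X_{n_i}$ and $\beta_{j_i}\le\beta_{n'_{i-1}}$. Hence
\[
X_{n_i'}-X_{n_i}\le X_{n_i'}-X_{j_i}\le G(\tau_{j_i},\tau_{n_i'}]+\beta_{n'_{i-1}}-\beta_{n_i'} .
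\]
The intervals $(\tau_{j_i},\tau_{n_i'}]$ are disjoint subsets of $(0,t]$, and the terms in $\beta$ telescope. By \eqref{eq:Gup} and \eqref{eq:term},
\[
\Sigma\le3ak+A(t)+\Gamma(t)+\beta_1 .
\]
When this is combined with \eqref{eq:need}, the increase of $A$ on $(L,t]$ cancels, leaving
\[
9a\,U(t)\le2\Gamma(t)+A(L)+\abs{Z(L)}+\abs{D(\theta)} .
\]

\emph{Case 3: $\Delta>r\theta$ and $s=\infty$.} Here $X(u,v]\ge-\Delta\ge-a$ for all $0\le u\le v$. During $[L,t]$ there are at least $U(t)-2$ downcrossings of the two intervals. They contain disjoint time intervals $(u,v]$ on which $Z\le\ell$ and $Z(u,v]\le-15a$. On each of them $A(u,v]=0$, so \eqref{eq:balance} and \eqref{eq:Gup} give $\Gamma(u,v]\ge12a$. Thus
\[
12a\,(U(t)-2)\le\Gamma(t).
\]

The variables $A(L)$, $Z(L)$ and $D(\theta)$ are integrable and do not depend on $t$. In each case the lemma follows from \eqref{eq:Gamma}.
\qed

\section{Proof of Lemma \ref{lem:max}}

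$(a)$ We have $\E\abs{H_1}^p\lesssim b^p$. For $k\ge2$,
\[
\E\big[\big((H_k-(k-1)b)^+\big)^p\big]\le\frac{\E\abs{H_k}^{2p+4}}{((k-1)b)^{p+4}}\lesssim\frac{b^p}{k^2}.
\]
Summing over $k$ gives the claim.

$(b)$ Let $b=1/\delta$, and let $H_k$ be the oscillation of $M$ on $[(t-kb^2)^+,t]$. If $(k-1)b^2\le t-u\le kb^2$, then $\abs{M(u,t]}-\delta(t-u)\le H_k-(k-1)b$. Now apply part $(a)$ and \eqref{eq:BDG}.
\qed

\section{Proof of Lemma \ref{lem:track}}

Every order is a multiple of $\Delta$, and $Q(t)\le\umu t+O(1)$. By \eqref{eq:Delta} and subadditivity, the average ordering cost is at most $\umu\gamma$.

Let $e(t)=q(t)-Q(t-L)\in[0,\Delta)$ and $V=Z-z+e$. By \eqref{eq:Z} and \eqref{eq:track},
\[
V(t)=V(L)-\int_L^t\big(\mu(Z(u))-\mu(z(u))\big)\dd u-M(L,t],\qquad t\ge L .
\]
In particular, $V$ is continuous. Put $b=2w+\Delta$. If $V\ge b$, then $Z\ge z+2w$, and monotonicity and the choice of $y_0$ give
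\[
\mu(Z)-\mu(z)\ge\tfrac m2\,1_{\{z=y_0\}} .
\]
Likewise, if $V\le-b$, then $\mu(Z)-\mu(z)\le-\frac m2\,1_{\{z=y_0\}}$.

Suppose that $\abs{V(t)}>b$. Let $u$ be the last time in $[L,t]$ at which $\abs V\le b$, or $u=L$ if there is none. Then $V$ has constant sign on $(u,t]$, so
\[
\abs{V(t)}\le\abs{V(u)}-\tfrac m2\big(\lambda(t-u)-d\big)+\abs{M(u,t]} .
\]
With $\delta=m\lambda/4$, it follows that for every $t\ge L$,
\[
\abs{V(t)}\le b+\tfrac12md+\Theta_\delta(t)+\big(\abs{V(L)}-\delta(t-L)\big)^+ .
\]
Since $V(L)\in L^p$, the last term tends to zero in $L^p$. Lemma~\ref{lem:max}$(b)$ gives
\[
\limsup_{t\to\infty}\norm{V(t)}_p\lesssim w+\Delta+md+\frac1{m\lambda}.
\]
The claim follows from $\abs Z\le\abs z+\abs V+\Delta$ and $\Delta^p\le\gamma$.
\qed

\end{document}
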